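# A Dichotomy for Strongly Sublinear Distributed Enumeration in Hypergraphs, and Its Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adamson, Rosenbaum and Spirakis introduced hypergraph analogues of the CONGEST model and studied the enumeration of triangles and simplices. We consider all fixed connected patterns $F$, uniform or not, in their EDGE CLIQUE model. We (1) define a parameter $\sigma(F)\in[0,1]$ that depends only on how the edges of $F$ meet pairs of disjoint edges, (2) give a deterministic algorithm that enumerates the copies of $F$ in $O(n^{1-\varepsilon})$ rounds, for some $\varepsilon=\varepsilon(F)>0$, whenever $\sigma(F)<1$, (3) prove that no such algorithm exists, even a randomized one, when $\sigma(F)=1$, and (4) prove that it is undecidable which case holds when the pattern, including its rank, is given as input. The last result connects distributed enumeration with almost entropic matroids.

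## 1 Introduction

A distributed network is commonly modelled by a graph whose $n$ vertices are processors and whose edges are links. In the CONGEST model, a link carries $O(\log n)$ bits in each synchronous round. Enumerating the copies of a fixed connected pattern isolates the cost of this restriction, because the task takes constant time with unlimited messages. The cost depends delicately on the pattern. Triangles take $\widetilde\Theta(n^{1/3})$ rounds [7, 17] and $k$-cliques take $\widetilde\Theta(n^{1-2/k})$ rounds [4, 15], whereas 4-cycles take $\widetilde\Theta(n)$ rounds [13].

Adamson, Rosenbaum and Spirakis [1] extended this study to networks that are hypergraphs. In their EDGE CLIQUE (EC) model, each hyperedge lets every pair of its vertices exchange a short message in each round. For triangles in hypergraphs of rank $r$, they proved an upper bound of $\widetilde O(n^{r-5/3})$ rounds and a lower bound of $\Omega(n^{1/3}/\log n)$ rounds. They proposed general patterns as a direction for further work.

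We ask which patterns behave like the clique and which behave like the 4-cycle. Call a pattern ***strongly sublinear*** if its copies can be enumerated in $O(n^{1-\varepsilon})$ rounds of EC for some $\varepsilon>0$. Copies need not be induced, and a copy may be output by any vertex of the network.

### 1.1 Our Contributions

In Section 2 we define the *exchange exponent* $\sigma(F)\in[0,1]$. In Section 3 we show that it characterizes the strongly sublinear patterns.

**Theorem 1 (Informal).** *Let $F$ be a fixed connected hypergraph with rank $r$ and $\ell\ge2$ edges. In the EC model:*

1. *If $\sigma(F)<1$, the copies of $F$ can be enumerated deterministically in $O\big(n^{1-(1-\sigma(F))/(3r\ell^2)}\big)$ rounds.*
2. *For every $\alpha<\sigma(F)$, enumeration requires $\Omega(n^\alpha)$ rounds, even with randomization.*

*Thus $F$ is strongly sublinear if and only if $\sigma(F)<1$.*

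The algorithm makes no assumption about the degrees, diameter or expansion of the network. The theorem also holds in the four weaker EDGE models of [1], and for graphs it is a statement about CONGEST. It does not determine the exact exponent of a strongly sublinear pattern.

For an $r$-uniform pattern, the criterion resembles the basis exchange property of matroids. The pattern fails to be strongly sublinear exactly when it has disjoint edges $e,f$ such that some limit of entropy functions makes $e$ and $f$ bases, and gives every other edge inside $e\cup f$ rank at most $r-1$ (Lemma 5). For each fixed rank, the criterion amounts to a finite table. In Section 4 we show that no effective criterion covers all ranks.

**Theorem 2 (Informal).** *No algorithm decides whether a given connected uniform hypergraph, of arbitrary rank, is strongly sublinear. Moreover, the saving $\varepsilon$ attainable for strongly sublinear patterns has no positive computable lower bound in terms of the size of the pattern.*

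### 1.2 Related Work

The closest earlier work is [1]. For graphs, sublinear enumeration was obtained for triangles by Izumi and Le Gall [17] and Chang et al. [7], and for larger cliques by Eden et al. [13] and Censor-Hillel et al. [4]. Chang, Huang and Su [6] matched the clique bounds deterministically. Censor-Hillel [3] surveys the area. These results treat particular families of patterns. In the centralized setting, Bringmann and Gorbachev [2] classify the graph patterns that can be listed in subquadratic time, under fine-grained hypotheses.

Several of our ingredients are borrowed. Postponing the edges cut by an expander decomposition comes from [7], and we use the deterministic tools of Chang and Saranurak [8]. Letting a cluster query its neighbors about outside edges comes from [4, 13]. Assigning combinations of input blocks to processors is due to Dolev, Lenzen and Peled [10], and simulating parallel algorithms on expanders appears in [6, 16]. Our lower bound is a reduction from set disjointness in the style of [9, 12].

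The undecidability of almost multilinear and almost entropic representability is due to Kühne and Yashfe [19] and Yashfe [21]. We use their results as a black box. Our encoding of a matroid draws on the index coding construction of El Rouayheb, Sprintson and Georghiades [14] and the multiple-unicast gadget of Dougherty and Zeger [11].

### 1.3 Technical Overview

**The parameter.** Let $e,f$ be disjoint edges of $F$. Suppose that one part of the network holds the images of $e$, another holds the images of $f$, and the parts are linked by images of the edges meeting both. The links determine which potential images of $e$ and $f$ fit together. If this compatibility graph has a matching much larger than the number of links, the parts must solve a large instance of set disjointness. Otherwise König's theorem gives a small vertex cover, and only the images in the cover need attention. The parameter $\sigma$ measures the worst ratio of matching size to links.

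**The algorithm.** A copy may be spread over many clusters with very different sizes and bandwidths, so two-party protocols do not directly tell us who should list it. We start from the edge $e$ with the largest bound on its number of images. For each edge $f$ disjoint from $e$, one of two things happens. Either the covers are so small that the images of $e$ in them can be postponed and the images of $f$ can be queried. Or the links are so numerous that the larger of the two clusters can receive the entire instance in sublinear time. Comparing the amounts of data in a nested family of clusters then identifies where each copy can be listed.

**Undecidability.** An edge $e-a+b$, with $a\in e$ and $b\in f$, expresses that $b$ does not depend on $a$. A pattern can therefore prescribe which inputs each output of a bijection may read, and likewise for the inverse bijection. We encode a matroid using only such constraints.

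## 2 Preliminaries

### 2.1 Hypergraph Definitions and Computational Model

A ***pattern*** is a connected hypergraph $F$ with $\ell\geq2$ edges. Its ***rank*** $r$ is the largest size of an edge. A ***copy*** of $F$ in a hypergraph $H$ is the image of $F$ under an injection $V(F)\to V(H)$ that maps edges to edges. In ***$F$-enumeration***, each copy must be output by exactly one vertex, and nothing else may be output. Asymptotic notation hides constants depending on $F$. We abbreviate $(e\setminus\{a\})\cup\{b\}$ to $e-a+b$.

The network $H$ has $n$ vertices with distinct $O(\log n)$-bit identifiers. Each vertex knows $n$ and, as in [1], the members of its incident edges. In a round of EC, each vertex can send $O(\log n)$ bits through each incident edge to each other member of that edge. Local computation is free.

Our algorithm uses only edges of size at most $r$. By the simulations in [1], it therefore runs with constant overhead in the EDGE BROADCAST, UNICAST, SOLOCAST and PAIRCAST models. Lower bounds for EC apply to these weaker models as well.

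### 2.2 The Exchange Exponent

**Definition 3.** Two edges $e,f$ of $F$ are ***separated*** if they are disjoint and both are maximal under inclusion. A ***bridge*** of $(e,f)$ is an edge of $F$ meeting both. For $q\ge2$, a ***pairing*** over $[q]$ is a nonempty set $Z\subseteq[q]^{e\cup f}$ whose projections to $e$ and to $f$ are both injective. Write $Z_g$ for the projection of $Z$ to $g\cap(e\cup f)$. Define
$$
\sigma(e,f)=\min\Big\{1,\ \sup_{q,Z}\ \min_{g\text{ a bridge}}\ \log_q\frac{|Z|}{|Z_g|}\Big\},
$$
which is $1$ if there is no bridge. The ***exchange exponent*** $\sigma(F)$ is the maximum of $\sigma(e,f)$ over separated pairs, or $0$ if there are none.

The supremum is approached by pairings of nearly the largest possible size.

**Lemma 4.** *Let $e,f$ be separated, with $|f|\le|e|$, and let $0\le\alpha<\sigma(e,f)$. For every large $q$ there is a pairing $Z$ over $[q]$ with $|Z|\geq q^{|f|}/8$ and $|Z_g|=O(q^{|f|-\alpha})$ for every bridge $g$. The constant may depend on $\alpha$.*

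*Proof.* Take a pairing $Z^0$ over some $[q_0]$ with $|Z^0_g|\le q_0^{-\alpha}|Z^0|$ for all bridges. Its Cartesian power of order $\lfloor\log_{q_0}q\rfloor$ can be viewed as a pairing $Y$ over $\mathbb Z_q$, and $|Y_g|\le q_0q^{-\alpha}|Y|$.

Take $j=\lceil q^{|f|}/(4|Y|)\rceil$ independent uniformly random translates of $Y$. A given element of one translate agrees on $e$ with some element of another with probability at most $(j-1)|Y|/q^{|e|}\le1/4$. The same holds for $f$. Delete all elements having either kind of collision. What remains is a pairing $Z$, and for some outcome $|Z|\ge j|Y|/2\ge q^{|f|}/8$. Since $|Y|\le q^{|f|}$, we also have $|Z_g|\le j|Y_g|=O(q^{|f|-\alpha})$. ∎

Write $\mathbf H$ for Shannon entropy. A set function $h$ is ***almost entropic*** if it is a pointwise limit of functions $A\mapsto\lambda\mathbf H(X_A)$, where $\lambda>0$ and the $X_v$ are random variables with finite ranges. These functions are monotone and submodular, and they form a closed convex cone [22]. We write $h(A\mid B)=h(A\cup B)-h(B)$. By convexity, $h(\cdot\mid B)$ is again almost entropic.

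**Lemma 5.** *Let $e,f$ be disjoint edges of an $r$-uniform pattern. Then $\sigma(e,f)=1$ if and only if there is an almost entropic $h$ on $e\cup f$ with $h(v)\le1$ for all $v$, with $h(e)=h(f)=r$, and with $h(g)\le r-1$ for every other edge $g\subseteq e\cup f$.*

*Proof.* If $\sigma(e,f)=1$, let $X$ be uniform on a pairing from Lemma 4. Take a limit point of $\mathbf H(X_A)/\log q$, first as $q\to\infty$ and then as $\alpha\to1$.

Conversely, suppose $h$ is given. Every bridge satisfies $h(g\cap(e\cup f))\le r-1$, since a bridge not contained in $e\cup f$ has fewer than $r$ vertices there. We use the method of types, as in [5]. Choose $X$ with rational probabilities, and $\lambda>0$, such that $\lambda\mathbf H(X_A)$ is within $\gamma$ of $h(A)$ for all $A$. For $j$ a multiple of the denominators, let $Y$ be the set of sequences of length $j$ whose empirical distribution is that of $X$. Then $\log|Y_A|=j\mathbf H(X_A)+o(j)$.

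View $Y$ as a bipartite graph between $Y_e$ and $Y_f$. Permutations of the $j$ positions act transitively on $Y$, so the graph is biregular. It therefore has a matching $Z$ of size $\min(|Y_e|,|Y_f|)$. This is a pairing over an alphabet of size $q=\max_v|Y_v|$, and every bridge satisfies
$$\log_q(|Z|/|Z_g|)\ge(1-2\gamma)/(1+\gamma)-o(1).$$
Let $j\to\infty$ and then $\gamma\to0$. ∎

**Example 6.** If every two edges of $F$ meet, then $\sigma(F)=0$. This covers the triangles and simplices of [1]. Now let $e,f$ be disjoint edges of an $r$-uniform pattern.

- Suppose vectors in an $r$-dimensional space over a finite field can be assigned to $e\cup f$ so that $e$ and $f$ are bases and no other edge inside $e\cup f$ is. Then $\sigma(e,f)=1$. The 4-cycle is an instance.
- Suppose that for some $a\in e$, every set $e-a+b$ with $b\in f$ is an edge. Then $\sigma(e,f)<1$. Indeed, a function $h$ as in Lemma 5 would satisfy $h(f\mid e-a)=0$, and hence $h(f)\le r-1$. This applies to all shifted hypergraphs, including cliques.

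### 2.3 Expander Decomposition and Routing

**Theorem 7 (Chang and Saranurak [8, Theorems 1.1 and 1.2]).** *The following can be done deterministically in CONGEST on an $n$-vertex graph.*

1. *For $0<\xi<1$, in $\mathrm{poly}(1/\xi)\,n^{o(1)}$ rounds, remove at most a $\xi$ fraction of the edges so that each nontrivial remaining component has conductance at least $\mathrm{poly}(\xi)\,n^{-o(1)}$.*
2. *If the graph has conductance $\phi$, and each vertex $x$ is the source and destination of $O(L\deg x)$ messages with $L\geq1$, deliver the messages in $L\cdot\mathrm{poly}(1/\phi)\,n^{o(1)}$ rounds.*

## 3 Enumeration in the EDGE CLIQUE Model

### 3.1 Enumeration Algorithm

**Theorem 8.** *For every pattern $F$ with $\sigma(F)<1$, the $F$-enumeration problem can be solved deterministically in $O\big(n^{1-(1-\sigma(F))/(3r\ell^2)}\big)$ rounds of EC.*

#### 3.1.1 Instances and Deferral

Each vertex of $H$ simulates one ***node*** of type $v$ for each $v\in V(F)$. There are $N=n|V(F)|$ nodes. For a maximal edge $g$ of $F$, a ***$g$-tuple*** consists of one node of each type in $g$, on distinct vertices of $H$, such that $g$ and all edges of $F$ inside $g$ are mapped to edges of $H$. Each node learns its tuples in $O(1)$ rounds. An edge of $H$ carries $O(1)$ tuples, so we may use each tuple as a separate communication channel.

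The tuples already account for the non-maximal edges, so we delete those edges from $F$. This preserves $\sigma(F)$, because a maximal edge containing a bridge is a bridge with at least as large a projection. If one edge remains, the problem is trivial. We may thus still assume $\ell\ge2$, and decreasing $\ell$ only improves the claimed bound.

An ***instance*** consists of a set $R_g$ of $g$-tuples and a globally known bound $m_g\ge|R_g|$ for each edge $g$. A ***solution*** is a choice of one node of each type whose restriction to each $g$ lies in $R_g$. Initially $R_g$ contains all $g$-tuples and $m_g=N^r$. It suffices to list each solution once. A listed solution is output if its vertices are distinct and it is lexicographically first among the solutions giving the same copy.

Fix a rational $\sigma$ with $\sigma(F)\le\sigma<1$, and put
$$
\delta=\frac{1-\sigma}{2},\qquad \rho=1-\delta=\sigma+\delta,\qquad \beta=\frac{1-\sigma}{2r\ell^2},\qquad K=N^\eta,
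$$
where $0<\eta\le\beta/2$ is a constant. We write $A\lesssim B$ if $A\le K^\kappa B$ for all large $N$, where $\kappa$ depends only on $F$, and in particular not on $\eta$.

**Proposition 9.** *Given an instance with $1\le m_g\le N^r$ for all $g$, we can do the following in $\lesssim N^{1-\beta}$ rounds: choose sets $D_g\subseteq R_g$ with $|D_g|\le m_g/K$, and list, once each, exactly the solutions that use no tuple of any $D_g$.*

We call the tuples in the sets $D_g$ ***deferred*** and the others ***live***.

*Proof of Theorem 8.* Order the edges $g_1,\dots,g_\ell$ and apply Proposition 9. The remaining solutions are partitioned among $\ell$ instances. The $j$-th uses $R_{g_i}\setminus D_{g_i}$ for $i<j$, uses $D_{g_j}$ with bound $m_{g_j}/K$, and leaves the other sets and bounds unchanged.

Solve these instances recursively, one after another, stopping when some bound is below $1$. The depth is at most $\ell r/\eta+1$, so there are constantly many calls. The total time is $\lesssim N^{1-\beta}$. Choose $\sigma$ close enough to $\sigma(F)$, and then $\eta$ small enough. ∎

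The rest of Section 3.1 proves Proposition 9. The quantities $N^\rho$, $N^{1-\delta/2}$ and $N^{1-1/(2\ell)}$ are all at most $N^{1-\beta}$, so they are within the time budget.

Let $e$ be an edge with the largest bound, and write $m=m_e$. If $m\le N^{1-\delta/2}$, each connected component of the instance learns all its tuples by pipelined flooding in $O(m)$ rounds, and one of its nodes lists its solutions. Hence we assume
$$m>N^{1-\delta/2}.\tag{1}$$

Let $\deg_g(x)$ count the tuples of $R_g$ containing the node $x$. Define its ***weight*** by
$$
w(x)=\frac1N+\sum_g\frac{\deg_g(x)}{m_g}.
$$
The total weight is $O(1)$. A node set $S$ has weight $w(S)\geq|S|/N$, and it meets at most $m_gw(S)$ tuples of $R_g$. We use these facts throughout.

#### 3.1.2 Clusters, Files and Jobs

For a nonempty set $\mathcal A$ of edges of $F$, let $m(\mathcal A)$ and $c(\mathcal A)$ be the largest and smallest of their bounds. Call $\mathcal A$ ***balanced*** if its edges form a connected hypergraph and $m(\mathcal A)\le N^\rho c(\mathcal A)$. Every singleton is balanced.

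**Lemma 10.** *In $\lesssim N^\rho$ rounds, deferring $O(m_g/K^2)$ tuples of each $R_g$, we can compute for each balanced $\mathcal A$ a family of disjoint node sets, the **$\mathcal A$-clusters**, such that:*

1. *Every live $g$-tuple with $g\in\mathcal A$ lies within an $\mathcal A$-cluster.*
2. *If $\mathcal A\subseteq\mathcal B$ are balanced, every $\mathcal A$-cluster lies within a $\mathcal B$-cluster.*

*Proof.* Process the balanced sets in order of decreasing cardinality. For $\mathcal A$, create $\lceil m(\mathcal A)/m_g\rceil$ clones of each currently live $g$-tuple with $g\in\mathcal A$, and join each clone to the nodes of its tuple. This bipartite graph has $O(m(\mathcal A))$ edges. A CONGEST round on it can be simulated in $O(m(\mathcal A)/c(\mathcal A))$ rounds of EC. Apply Theorem 7(1) with $\xi=K^{-2}$.

Defer each tuple for which at least half of the clones lost an edge. Such a $g$-tuple accounts for at least $m(\mathcal A)/(2m_g)$ removed edges, so there are $O(m_g/K^2)$ of them.

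Let $d(x)$ be the remaining degree of a node $x$, and call $x$ *weak* if $d(x)<m(\mathcal A)w(x)/K^2$. Each live $g$-tuple at $x$ with $g\in\mathcal A$ contributes at least $m(\mathcal A)/(2m_g)$ to $d(x)$. A weak node therefore lies in at most $2m_gw(x)/K^2$ such tuples. Defer them too.

A cluster is the set of non-weak nodes of a component. A live tuple has an intact clone and no weak node, which gives Item 1. The graph for $\mathcal A$ uses only tuples that were live after $\mathcal B$ was processed, which gives Item 2. ∎

A ***record*** is an $O(\log N)$-bit item with a unique key. Records are held at ***load*** $L$ if each node $x$ holds $\lesssim Lw(x)$ of them. We always take $L\ge m$. Then $Lw(x)\ge1$ for every node in a tuple, so rounding is harmless.

**Lemma 11.** *All $\mathcal A$-clusters can perform the following operations in parallel.*

1. *Broadcast a number, or compute the maximum or prefix sums of one number per node, in $\lesssim N^\rho$ rounds.*
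2. *(Lookup.) Suppose records are held in the cluster at load $L$, and each node $x$ requests $\lesssim Lw(x)$ keys. In $\lesssim L/c(\mathcal A)$ rounds, each request receives the record with its key, or learns that there is none.*

*Proof.* The component containing the cluster has conductance $\gtrsim1$, and hence diameter $\lesssim1$. A BFS tree gives Item 1.

For Item 2, attach $\lceil m(\mathcal A)w(x)\rceil\le2K^2d(x)$ virtual leaves to each node $x$ of the cluster. This decreases the conductance by a factor $O(K^2)$. Number the leaves consecutively, use these numbers as addresses, and give each leaf $\lesssim L/m(\mathcal A)$ records and requests. By Theorem 7(2), the leaves can permute their contents in $\lesssim L/m(\mathcal A)$ CONGEST rounds, which is $\lesssim L/c(\mathcal A)$ EC rounds.

A Batcher sorting network with merge-split comparators sorts all records and requests by key in $O(\log^2N)$ such steps. A segmented prefix computation passes each record to its requests in $O(\log N)$ steps. Reversing the sort returns the answers. ∎

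A ***file*** is a named list of distinct tuples, stored as records keyed by name and position. Lookup allows files to be *copied*. Let $\mathcal A'\subseteq\mathcal A$, and suppose each $\mathcal A'$-cluster $S$ wants files of total length $\lesssim Lw(S)$ that are held at load $L$ in the surrounding $\mathcal A$-cluster. It divides the positions among its nodes in proportion to their weights and looks them up. After $\lesssim L/c(\mathcal A)+N^\rho$ rounds it holds the files at load $L$. From now on we omit additive $N^\rho$ terms.

A ***job*** consists of a file of $g$-tuples for each edge $g$. It is described by the names and lengths of these files. To *execute* it is to list, once each, the solutions formed from one tuple of each file. We give each node $x$ a total of $\lfloor Nw(x)\rfloor\ge\max\{1,Nw(x)/2\}$ ***slots***.

**Lemma 12.** *Suppose $c(\mathcal A)\ge m/N^\rho$, and the files of some jobs are held in an $\mathcal A$-cluster at load $L$. Suppose each job is assigned to a nonempty numbered set of slots in the cluster, which know its description, and each slot has $\lesssim1$ jobs. If the files of a job with $p$ slots have length $O(\Lambda p^{1/\ell})$, then all the jobs can be executed in*
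$$\lesssim(L+N\Lambda)/c(\mathcal A)+N^{1-\delta/2}\quad\text{rounds.}$$

*Proof.* Cut each file of the job into $\lfloor p^{1/\ell}\rfloor$ intervals of length $O(\Lambda+1)$. Give each combination of one interval per file to a different slot, which looks up those intervals. A node $x$ makes $\lesssim Nw(x)(\Lambda+1)$ requests. Apply Lemma 11, noting that $N/c(\mathcal A)\le N^{1-\delta/2}$ by (1). ∎

One special case occurs twice. Suppose a cluster $S$ holds a single job at load $m$, with files of length $O(mw(S))$. Using all of its slots, we may take $\Lambda=m/N^{1/\ell}$, since $w(S)=O(1)$. The time is then
$$\lesssim N^{1-1/\ell}\,m/c(\mathcal A)+N^{1-\delta/2}.\tag{2}$$

#### 3.1.3 Profiles and Small Clusters

Each $\{g\}$-cluster chooses a name and gives its nodes consecutive *local numbers*. A ***profile*** specifies a power of two $s_g\le N$ for each edge $g$. A $\{g\}$-cluster is ***eligible*** if its size lies in $[s_g,2s_g)$. A $g$-tuple is eligible if it was live after Lemma 10 and lies in an eligible $\{g\}$-cluster. A solution is eligible if all its tuples are. Every solution that survives Lemma 10 is eligible for exactly one profile.

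We treat the $O(\log^\ell N)$ profiles in turn. For each one, we defer $O(m_g/K^2)$ further tuples of each $R_g$, so at most $m_g/K$ are deferred in total. We list only eligible solutions, each at most once, and we list all those having no deferred tuple.

Further deferrals are only recorded, and do not change eligibility. To list *exactly* the solutions required by Proposition 9, we run this deterministic procedure twice. The first run produces no output. In the second, each tuple carries a bit saying whether it was deferred, and solutions using deferred tuples are suppressed.

Fix a profile and write $s=s_e$. Call the eligible $\{e\}$-clusters ***base clusters***. Each edge $f$ disjoint from $e$ has a bridge, because $\sigma(e,f)<1$. Let $g_f$ be a bridge with the largest bound, and write $c_f=m_{g_f}$. Fix types $a_f\in g_f\cap e$ and $b_f\in g_f\cap f$.

First suppose that $s\le N^{1/(2r\ell)}$. Then a base cluster contains $O(N^{1/(2\ell)})$ tuples of $R_e$. There are two cases.

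- **Some $f$ has $c_f<m/(K^2N^{1/(2\ell)})$.** Defer the $e$-tuples in every base cluster that contains the $a_f$-node of a tuple of $R_{g_f}$. There are at most $c_f$ such clusters, so we defer $O(m/K^2)$ tuples. Every eligible solution now has a deferred tuple.
- **There is no such $f$.** Let $\mathcal A$ consist of $e$ and all the $g_f$. It is balanced, since $K^2N^{1/(2\ell)}\le N^{1/2}\le N^\rho$. Every edge $g$ of $F$ contains a type $v_g$ covered by $\mathcal A$. Each $\mathcal A$-cluster $U$ forms one job, whose $g$-file consists of the eligible $g$-tuples with $v_g$-node in $U$. By Lemma 10(1) and the connectivity of $\mathcal A$, each eligible solution belongs to exactly one job. By (2), execution takes $\lesssim N^{1-1/(2\ell)}+N^{1-\delta/2}$ rounds.

From now on $s>N^{1/(2r\ell)}$. It follows that
$$s^\delta\ge N^\beta\ge K^2\qquad\text{and}\qquad s^{1/\ell}\ge N^\beta.\tag{3}$$

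#### 3.1.4 Building the Jobs

We build one job for each base cluster $C$. Its $f$-file $J_f(C)$ will contain only eligible tuples, and will have the following property.

> $(\ast)$ If an eligible solution has no deferred tuple and its $e$-tuple lies in $C$, then its $f$-tuple belongs to $J_f(C)$.

**Edges meeting $e$.** If $f$ meets $e$, including the case $f=e$, fix a type in $e\cap f$. Let $J_f(C)$ consist of the eligible $f$-tuples whose node of that type lies in $C$. This file satisfies $(\ast)$, has length at most $mw(C)$, and is held in $C$ at load $m$. Distinct base clusters have disjoint $e$-files, so no solution belongs to two jobs.

For $f$ disjoint from $e$, put $t=\max(s,s_f)$. Call $f$ ***thin*** if $c_ft^\rho\le m$, and ***thick*** otherwise.

**Thin edges.** For an eligible $\{f\}$-cluster $C'$, let $Q(C,C')$ be the set of tuples, over all bridges of $(e,f)$, whose nodes with types in $e$ lie in $C$ and whose nodes with types in $f$ lie in $C'$. By the definition of the weights,
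$$\sum_{C'}|Q(C,C')|\le c_fw(C).$$
A node $x_C$ of maximum weight in $C$ reads all these tuples. Each comes with the name of $C'$ and the local numbers of those nodes in $C$ and $C'$.

For each $C'$ that occurs, $x_C$ forms a bipartite graph between $[2t]^e$ and $[2t]^f$. Two vectors are adjacent if, for every bridge $g$, their combined restriction to $g\cap(e\cup f)$ gives the local numbers of some $g$-tuple in $Q(C,C')$. A nonempty matching in this graph is a pairing $Z$ with $|Z_g|\le|Q(C,C')|$ for every bridge. Definition 3 gives $|Z|\le(2t)^\sigma|Q(C,C')|$.

The node $x_C$ computes a minimum vertex cover of each graph. By König's theorem and thinness, the covers have total size at most
$$2t^\sigma c_fw(C)\le2mw(C)/t^\delta.\tag{4}$$
This also bounds the number of tuples that $x_C$ read. Since $w(C)\le2s\,w(x_C)$, the right side is at most $4mN^\rho w(x_C)$. Thus $x_C$ works at load $mN^\rho$, and lookups in $C$ at this load take $\lesssim N^\rho$ rounds.

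The nodes of $C$ look up which of their $e$-tuples occur in a cover, and defer them. By (3) and (4), this defers $O(m/K^2)$ tuples over all base clusters.

Call the vectors on the $f$-side of the covers *queries*. For a node $y$ of type $b_f$, let $\nu(C,y)$ be the number of queries of $C$ whose $b_f$-coordinate refers to $y$. Let $p(C,y)$ be the number of $g_f$-tuples read by $x_C$ that contain $y$.

- If $\nu(C,y)>K^2N^\sigma p(C,y)$, defer these $p(C,y)$ tuples. The left side of (4) shows that there are $O(N^\sigma c_f)$ queries in the whole network. Hence this defers $O(c_f/K^2)$ tuples of $R_{g_f}$.
- Otherwise, spread the queries evenly over these tuples, so that each gets $\lesssim N^\sigma$ of them. The $a_f$-node of the tuple looks up its queries and sends them to $y$ through the tuple. For each query, $y$ returns the eligible $f$-tuple with those local numbers, if there is one.

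A node $x\in C$ handles $\lesssim N^\sigma mw(x)$ queries, so this takes $\lesssim N^\rho$ rounds. The returned tuples form $J_f(C)$. By (4) this file has length $O(mw(C))$, and one more lookup spreads it over $C$ at load $m$.

To check $(\ast)$, consider such a solution, and let $C'$ contain its $f$-tuple. Its $e$-tuple and $f$-tuple are adjacent in the graph for $C'$. The former was not deferred, so the latter lies in the cover. Its $g_f$-tuple was not deferred either, so this query was asked and answered.

**Thick edges.** Here $c_f>m/N^\rho$. Among the edges $g$ with $m_g\ge c_f$, let $\mathcal A_f$ be the connected component containing $e$. It contains $g_f$, it is balanced, and $c(\mathcal A_f)=c_f$. The sets $\mathcal A_f$ for different thick edges form a chain under inclusion.

Let $U_f(C)$ be the $\mathcal A_f$-cluster containing $C$. Let $J_f(C)$ consist of the eligible $f$-tuples whose $b_f$-node lies in $U_f(C)$. Lemma 10(1) gives $(\ast)$. This file is shared by all base clusters in $U_f(C)$ and is held once in $U_f(C)$, at load $m$. Its length satisfies
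$$|J_f(C)|\le\min\{m_f,\ m\,w(U_f(C))\}.\tag{5}$$

#### 3.1.5 Executing the Jobs

Suppose first that $|J_f(C)|\le mw(C)$ for every thick $f$. Then $C$ copies these files at load $m$, in $\lesssim N^\rho$ rounds, and executes its job within the bound (2), with $c(\{e\})=m$.

For each remaining job, call the thick edge $f$ with the longest file ***dominant***, breaking ties in a fixed order. Since $|J_f(C)|>mw(C)$, every file of the job has length $O(|J_f(C)|)=O(m_f)$. We treat each possible dominant edge $f$ in turn. Let $U$ be an $\mathcal A_f$-cluster containing base clusters with dominant edge $f$.

**Bringing the files into $U$.** Files for thin edges and for edges meeting $e$ are already held in $U$ at load $m$. By Lemma 10(2), so are the files for thick edges $f'$ with $\mathcal A_{f'}\subseteq\mathcal A_f$.

For any other thick $f'$ we have $\mathcal A_f\subsetneq\mathcal A_{f'}$, so all jobs in $U$ have the same $f'$-file. By dominance and (5), its length is at most $mw(U)$. Hence $U$ can copy it at load $m$ in $\lesssim m/c_{f'}\le N^\rho$ rounds.

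Now $U$ holds all files of these jobs at load $m$. Counting each shared file once, their total length is $O(m)$.

**Case A: $m_f\le c_fs^\rho$.** Each base cluster copies its own files from $U$. They have length $O(m_f)$ and $w(C)\ge s/N$, so load $L=m+m_fN/s$ suffices. The copying takes $\lesssim L/c_f\le N^\rho+N/s^\delta$ rounds.

The base cluster then executes its job on its own slots, of which it has at least $s$. Lemma 12, with $\Lambda=m/s^{1/\ell}$, gives time $\lesssim N/s^{1/\ell}+N^{1-\delta/2}$. Both steps are within the budget by (3).

**Case B: $m_f>c_fs^\rho$.** Thickness gives $c_fs^\rho<m<c_ft^\rho$, so $t=s_f>s$. Also $f\in\mathcal A_f$, because $m_f>c_f$ and $f$ meets $g_f$. Thus every $\{f\}$-cluster that meets $U$ lies inside $U$. Call the eligible ones the *hosts* of $U$.

If the hosts have total weight less than $w(U)/K^2$, defer all their $f$-tuples. Over all $U$, this defers $O(m_f/K^2)$ tuples. Every solution of a job in $U$ then has a deferred tuple, so nothing remains to be done there.

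Otherwise, divide the slots of each host $C'$ into groups of $s$, discarding the remainder. The host has more than $s$ slots, so it gets at least $Nw(C')/(4s)$ groups. Hence $U$ has at least $Nw(U)/(4K^2s)$ groups, while it contains at most $Nw(U)/s$ base clusters. Number the jobs and groups by prefix sums, and assign the jobs cyclically, with $O(K^2)$ jobs per group. The slots look up their job descriptions in $U$ in $\lesssim(m+N)/c_f\le N^\rho+N^{1-\delta/2}$ rounds.

Next, each host copies *all* the $O(m)$ records of these files from $U$. Since $w(C')\ge s_f/N$, load $L=mN/s_f$ suffices. By thickness, the time is
$$\lesssim L/c_f<Ns_f^\rho/s_f\le N/s^\delta.$$

Finally, the hosts execute their jobs. Apply Lemma 12 with $\mathcal A=\{f\}$, with $c(\mathcal A)=m_f>c_f$, and with $\Lambda=m_f/s^{1/\ell}$. The time is
$$\lesssim N/s^\delta+N/s^{1/\ell}+N^{1-\delta/2},$$
which is within the budget by (3).

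By $(\ast)$, every eligible solution without a deferred tuple has been listed. This completes the proof of Proposition 9. ∎

### 3.2 Enumeration Lower Bound

**Theorem 13.** *Let $F$ be a pattern and let $\alpha<\sigma(F)$. Every EC algorithm that solves $F$-enumeration with probability at least $2/3$ takes $\Omega(n^\alpha)$ rounds. This holds even if copies may be output repeatedly. The hard networks have rank $r$ and diameter at most $2$, and they are $r$-uniform if $F$ is.*

*Proof.* We may assume $\alpha\ge0$. Choose a separated pair with $|f|\le|e|$, and choose $\alpha'$ with $\alpha<\alpha'<\sigma(e,f)$. Since $F$ is connected and $f$ is maximal, $|f|\ge2$. Take $q=\Theta(n)$ and a pairing $Z$ from Lemma 4 for $\alpha'$.

Create a class of $q$ vertices for each $v\in e\cup f$, and a single vertex for each other $v\in V(F)$. Each $z\in Z$ defines an injection $\varphi_z$ of $V(F)$ into these vertices. Given $A,B\subseteq Z$, include the edges

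- $\varphi_z(e)$ for $z\in A$,
- $\varphi_z(f)$ for $z\in B$, and
- $\varphi_z(g)$ for all $z\in Z$ and all edges $g\ne e,f$.

Add $r-1$ hub vertices and pad to $n$ vertices. Let the hubs together form an edge with each non-hub vertex. Because $Z$ is a pairing, the copy $\varphi_z(F)$ is present exactly when $z\in A\cap B$.

Bob, who knows $B$, simulates the classes indexed by $f$. Alice, who knows $A$, simulates the rest. Each knows the initial states of these vertices. The edges with vertices on both sides are of three kinds:

- There are $O(q)$ hub edges.
- There are $O(q^{|f|-\alpha'})$ images of bridges.
- Any other such edge is an image of some $g\ne f$ that meets $f$ and misses $e$. By maximality of $f$ we have $|g\cap f|\le|f|-1$, so $g$ has at most $q^{|f|-1}$ images.

A round therefore costs $O(q^{|f|-\alpha'}\log n)$ bits of communication. At the end, the players decide whether $A\cap B$ is empty by checking whether some $\varphi_z(F)$ was output. Set disjointness requires $\Omega(|Z|)=\Omega(q^{|f|})$ bits [18]. The number of rounds is thus $\Omega(n^{\alpha'}/\log n)=\Omega(n^\alpha)$. ∎

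## 4 Undecidability of the Classification

**Theorem 14.**

1. *It is undecidable, given $r$ and an $r$-uniform pattern $F$, whether $F$ is strongly sublinear. This holds even if $F$ has $2r$ vertices and all its edges but one share a vertex.*
2. *There is no computable function $\theta:\mathbb N\to\mathbb N_{>0}$ such that every strongly sublinear pattern on $k$ vertices can be enumerated in $O(n^{1-1/\theta(k)})$ rounds of EC.*

Let $M$ be a matroid with ground set $P$ and rank function $\mathrm{rk}$. It is *almost entropic* if $\mathrm{rk}$ is. It is ***almost multilinear*** if, for every $\gamma>0$, there are an integer $t\geq1$ and subspaces $(W_i)_{i\in P}$ of a vector space such that
$$\Big|\dim\sum_{i\in A}W_i-t\cdot\mathrm{rk}(A)\Big|\le\gamma t\qquad\text{for all }A\subseteq P.$$

**Theorem 15 (Kühne and Yashfe [19, Section 9]; Yashfe [21, Section 7]).** *There are a finitely presented group $G$ with undecidable word problem, and an algorithm that maps each word $\omega$ to a finite family of matroids, with the following properties. If $\omega\ne1$ in $G$, some member of the family is almost multilinear. If $\omega=1$ in $G$, no member is almost entropic.*

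We place the condition $\sigma=1$ between these two notions.

**Proposition 16.** *From a matroid $M$ with at least two elements one can compute a pattern $F_M$, of the form in Theorem 14(1), such that*
$$M\text{ is almost multilinear}\ \Longrightarrow\ \sigma(F_M)=1\ \Longrightarrow\ M\text{ is almost entropic}.$$

### 4.1 The Pattern of a Matroid

Let $d=\mathrm{rk}(P)$. For $i\in P$, let $A_{i,1},\dots,A_{i,k_i}$ be all the subsets of $P$ that span $i$. We create two sets of vertices.

- The set $S$ of *sources* consists of $s_{i,j}$ for $i\in P$ and $0\le j\le k_i$. We identify $s_{i,0}$ with $i$.
- The set $U$ of *checks* consists of $u_{i,j}$ for $i\in P$ and $1\le j\le k_i$, together with $u_1,\dots,u_{|P|-d}$.

Thus $|S|-|U|=d$. With $j\ge1$, define
$$\Gamma(u_{i,j})=\{s_{i,j-1},s_{i,j}\},\quad\Gamma(u_j)=P,\quad\Gamma(s_{i,j})=A_{i,j},\quad\Gamma(s_{i,0})=\{s_{i,k_i}\}.$$

Let $e=S\cup U\cup\{o\}$, where $o$ is a new vertex, and let $f=\{\hat v:v\in e\}$ be a disjoint copy of $e$. Put $r=|e|$ and $f'=f-\hat o+o$. Consider the following ***rules***, for all $u\in U$ and $s\in S$:
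$$
\begin{array}{ll}
\text{(R1)}\quad \hat o\leftarrow\{o\}, & \text{(R2)}\quad \hat u\leftarrow\{o,u\}\cup\Gamma(u),\\[2pt]
\text{(R3)}\quad \hat s\leftarrow\{o\}\cup U\cup\Gamma(s),\qquad & \text{(R4)}\quad s\leftarrow\{o,\hat s\}\cup\hat U.
\end{array}
$$
A set function $h$ *obeys* the rule $v\leftarrow D$ if $h(v\mid D)=0$.

The pattern $F_M$ has the edges $e$ and $f$. For each rule $v\leftarrow D$ of kind (R1), (R2) or (R3), it also has the edges $e-a+v$ for $a\in e\setminus D$. For each rule of kind (R4), it has the edges $f'-a+v$ for $a\in f'\setminus D$. Every rule contributes at least one edge. All edges other than $f$ contain $o$, so $(e,f)$ is the only separated pair.

**Lemma 17.** *We have $\sigma(F_M)=1$ if and only if some almost entropic $h$, with $h(v)\le1$ for all $v$ and $h(e)=h(f)=r$, obeys all the rules.*

*Proof.* Let $h$ have the stated values, so that $h(T)=|T|$ for all $T\subseteq e$. For $v\in f$, the inequality $h(e-a+v)\le r-1$ is equivalent to $h(v\mid e-a)=0$. If $h(v\mid T)=h(v\mid T')=0$ with $T,T'\subseteq e$, submodularity gives
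$$h\big((T\cap T')+v\big)\le|T|+|T'|-|T\cup T'|=|T\cap T'|.$$
So $h$ obeys a rule of kind (R1), (R2) or (R3) exactly when all the edges of that rule have value at most $r-1$.

Under (R1), the vertices $o$ and $\hat o$ determine each other, so $h(f')=r$. The same argument then applies to (R4), with $f'$ in place of $e$. Now apply Lemma 5. ∎

### 4.2 Correctness of the Reduction

*Proof of Proposition 16.* **Suppose $M$ is almost multilinear.** Fix $\gamma>0$ and take $t$ and $(W_i)$ as in the definition. In each $W_i$, choose $t$ vectors, possibly dependent, that span a subspace of codimension at most $\gamma t$. A representable matroid is representable over a finite field [20]. We may therefore take these vectors over a finite field $\mathbb F$ without changing any rank.

Let $L\subseteq(\mathbb F^t)^P$ be the row space of the matrix having these vectors as columns. Its projections satisfy $\dim L_A=t\cdot\mathrm{rk}(A)\pm O(\gamma t)$. This remains true if we pass to a subspace or superspace of dimension exactly $td$. Then $L$ is the common kernel of linear maps $\psi_1,\dots,\psi_{|P|-d}:(\mathbb F^t)^P\to\mathbb F^t$.

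Let the variables $X_v$, for $v\in e$, be independent and uniform in $\mathbb F^t$. Define
$$\Psi_{u_j}=\psi_j(X_P),\qquad\Psi_{u_{i,j}}=X_{s_{i,j}}-X_{s_{i,j-1}}.$$
The equations $\Psi_U=0$ say that $X_P\in L$ and $X_{s_{i,j}}=X_i$ for all $i,j$.

For a source $s$, consider the subspace of $(\mathbb F^t)^S$ given by $\Psi_U=0$ and $X_{\Gamma(s)}=0$. On this subspace, the map $X_s$ is zero if $s=s_{i,0}$. If $s=s_{i,j}$ with $j\ge1$, it has rank $\dim L_{A_{i,j}+i}-\dim L_{A_{i,j}}=O(\gamma t)$. Let $E_s$ be $X_s$ composed with a linear projection onto this subspace. Then $X_s-E_s$ vanishes on the subspace, so there are linear maps $\lambda_s,\mu_s$ with
$$X_s=\lambda_s(X_{\Gamma(s)})+\mu_s(\Psi_U)+E_s.$$

Now set
$$X_{\hat o}=X_o,\qquad X_{\hat u}=X_u-\Psi_u,\qquad X_{\hat s}=\lambda_s(X_{\Gamma(s)})+\mu_s(X_U).$$
Measure entropy in units of $t\log|\mathbb F|$, so that each $E_s$ has entropy $O(\gamma)$. Rules (R1), (R2) and (R3) hold exactly. Since $X_s=X_{\hat s}-\mu_s(X_{\hat U})+E_s$, rule (R4) holds up to $O(\gamma)$.

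Moreover, $X_f$ and the $E_s$ determine $X_S$, hence $\Psi_U$, and hence all of $X_e$. So $X_f$ has entropy $r-O(\gamma)$. A limit point as $\gamma\to0$ satisfies Lemma 17, and $\sigma(F_M)=1$.

**Suppose $\sigma(F_M)=1$.** Take $h$ from Lemma 17. Put $W=\{o\}\cup U\cup\hat U$ and $h'=h(\cdot\mid W)$. The function $h'$ is almost entropic, and we show that it equals $\mathrm{rk}$ on subsets of $P$. First,
$$h'(S)\ge h(e)-|W|=|S|-|U|=d.\tag{6}$$
Second, (R3) and (R4) give
$$h'(s\mid\Gamma(s))=0\qquad\text{for every }s\in S.\tag{7}$$

We claim that $h'(i\mid s_{i,j})=0$ for $1\le j\le k_i$. For $j=k_i$ this is (7). For $j<k_i$, define
$$T=\{s_{i,j'},u_{i,j'}:j'>j\},\qquad B=T\cup\{\hat u_{i,j'}:j'>j\},\qquad Y=(e\cup\hat U)\setminus B.$$
By (R2), the set $T\cup\{o,s_{i,j}\}$ determines $B$, and $e\setminus T$ determines $Y$. Therefore
$$h(B\mid\{o,s_{i,j}\})\le|T|\le h(B\mid Y).$$
It follows that $h(B\mid Y')=|T|$ whenever $\{o,s_{i,j}\}\subseteq Y'\subseteq Y$.

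Apply this to $Y'=(W\cap Y)+s_{i,j}$ and to $Y'+i$. The chain rule gives $h(i\mid Y')=h(i\mid Y'\cup B)$. The right side is zero by (7), because $Y'\cup B$ contains $W+s_{i,k_i}$. Since $Y'\subseteq W+s_{i,j}$, the claim follows.

The claim and (7) show that $h'(i\mid A)=0$ whenever $A$ spans $i$. By (6) and (7), we also have $h'(P)=h'(S)\ge d$. Given $A\subseteq P$, take a basis $I$ of $A$ and extend it to a basis $I'$ of $M$. Then
$$h'(A)=h'(I)\le|I|\qquad\text{and}\qquad d\le h'(P)=h'(I')\le h'(I)+d-|I|.$$
Hence $h'(A)=|I|=\mathrm{rk}(A)$, and $M$ is almost entropic. ∎

*Proof of Theorem 14.* Given a word $\omega$, compute the family of Theorem 15. Adding loops if necessary, we may assume that its members have at least two elements. By Proposition 16, $\omega\ne1$ if and only if some member $M$ has $\sigma(F_M)=1$. By Theorems 8 and 13, this says that some $F_M$ is not strongly sublinear. This proves Item 1.

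Suppose $\theta$ is as in Item 2. By Theorems 8 and 13, a pattern on $k$ vertices with $\sigma(F)<1$ then has $\sigma(F)\le1-1/\theta(k)$. So $\sigma(F)=1$ is equivalent to $\sigma(F)>1-1/\theta(k)$. When this inequality holds, a search through all pairings eventually confirms it. The nontrivial words of $G$ would thus be recursively enumerable. The trivial words are recursively enumerable in any finitely presented group, so the word problem would be decidable, a contradiction. ∎

**Example 18.** The rank function of the Vámos matroid $M$ violates the non-Shannon inequality of Zhang and Yeung [23], so $M$ is not almost entropic. By Proposition 16 and Theorem 8, the explicit pattern $F_M$ is strongly sublinear.

## 5 Discussion and Future Work

We have characterized the connected patterns that can be enumerated in $O(n^{1-\varepsilon})$ rounds of EC, and shown that the characterization is undecidable when the rank is unbounded. One consequence concerns lower bound methods. Whenever a pattern has no strongly sublinear algorithm, a two-party reduction across a single cut proves this, however many clusters a copy may span.

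Our bounds on the exponent do not match in general. In particular, Theorem 8 does not reach the exponents $1/3$ and $1/(r+1)$ that [1, Question 1] proposes for triangles and simplices. Nor do we give a dichotomy for the PRIMAL CONGEST model of [1], where parallel hyperedges provide no extra bandwidth.

For fixed $r$, the value $\sigma(e,f)$ depends only on the traces of the bridges on at most $2r$ vertices. There are finitely many such configurations, so strong sublinearity is decidable in polynomial time for each fixed rank. By Theorem 14, the required table cannot be computed from $r$. For graphs, the two cases of Example 6 supply the whole table.

**Question 1.** What is the smallest $r$ for which an $r$-uniform pattern has $\sigma(F)=1$ without an assignment of vectors as in Example 6?
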